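# Counting the Directions That SGD Forgets in Continual Linear Regression: Overparameterized and Underparameterized Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of stochastic gradient descent (SGD) over badly ordered regression tasks can forget almost everything. We show that the damage is confined to very few directions. The only distributional assumption is that the *pooled* inputs are Gaussian-like. The division into tasks and their order are arbitrary, and the task covariances need not commute. Let $\tau$ be the step size times the number of samples $n$. In the underparameterized regime, SGD forgets **at most two directions**: on isotropic data, the worst-case error in the $k$-th direction is $\exp(-\widetilde\Theta(\tau^{1-2/k}))$. For arbitrary dimension and spectrum, **all but $O(\log^2 n)$ directions** are learned at the joint-training rate. Both bounds hold simultaneously for all $n!$ orderings of a sample, and we give matching lower bounds for task splits. The lost directions can be repaired in the same pass. On well-conditioned data, a constant number of extra vectors attains risk $\widetilde O(\sigma^2d/n)$ in any order.

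## 1 Introduction

A continual learner sees tasks one after another and must end with a model that fits all of them. Ding et al. (2024) studied this problem for linear regression trained by SGD, asking how forgetting depends on the spectra, the step size and the task order. Their calculations multiply eigenvalues of different tasks index by index, which presumes a common eigenbasis. Without one, forgetting can be almost total (Evron et al., 2022). Positive results have therefore relied on special orders, aligned tasks, or large memory.

Many task sequences arise by cutting one dataset into pieces. The pieces may be very irregular even when their union is well behaved. We therefore place the distributional assumption on the union. This does not prevent catastrophic forgetting, but it does control the *number of directions* in which forgetting occurs. The contributions are as follows.

First, we bound every singular value of the SGD error operator, uniformly over orders. For any dimension and spectrum, only $O(\log^2 n)$ of them exceed the joint-training level. In the underparameterized regime, the third one is already stretched-exponentially small.

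Second, we prove matching lower bounds. Two directions can be lost on isotropic Gaussian data, and order $\log^2\tau$ directions can exceed the joint-training level on ill-conditioned Gaussian data.

Finally, we turn these bounds into one-pass learners. A few copies of SGD trained on zero labels locate the lost directions, and a small least-squares problem restores them.

### 1.1 Related Work

**Task Ordering.** Forgetting vanishes under cyclic and random orders (Evron et al., 2022; 2025; Schliserman & Koren, 2026). Shumailov et al. (2021) showed that reordering alone can disrupt SGD. Our change of measure is related to smoothed online learning (Haghtalab et al., 2021), although we study the final iterate rather than regret.

**Low-Rank Forgetting and Memory.** Hidekel & Raviv (2026) study the low-rank structure of forgetting in a two-task neural tangent model. Trivedi & Melwani (2026) observe a recovery subspace of about 8 dimensions out of 512 in a trained network. We know of no earlier rank bound that covers every order and any number of tasks. On the algorithmic side, Li et al. (2025) match joint training for two commuting one-hot tasks, and Dagan et al. (2019) prove quadratic memory lower bounds for streaming regression on worst-case data.

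**Techniques.** Counting directions through the contraction of volumes comes from the theory of attractors (Constantin & Foias, 1985). We also use the PAC-Bayesian Gaussian shift (Oliveira, 2016), triangular truncation (Oswald & Zhou, 2017) and space-filling tours (Platzman & Bartholdi, 1989). The learners combine randomized range finding (Halko et al., 2011) with sketched least squares (Sarlós, 2006) or stored predictions (Buzzega et al., 2020). The main new ingredient is a time-varying volume whose increments have a dimension-free exponential moment (Appendix B.1).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_H^2=v^\top Hv$, and $\mathrm{sv}_j$ for the $j$-th largest singular value. Constants $c,C>0$ may change from line to line and depend only on the parameter $\kappa$ below.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathbb R^d$ whose second moment $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. We consider two ways of presenting it.

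**Definition 2.1 (Streams).**

- A *split stream* has $M$ arbitrary task distributions with $\frac1M\sum_m\mathcal D_m=\mathcal D$. It consists of $N$ independent inputs from each task in turn, so $n=MN$. Set $K=M$.
- A *permuted stream* consists of $n$ i.i.d. inputs from $\mathcal D$, reordered by an arbitrary measurable rule that sees all of them. Set $K=n$.

The labels are $y_t=x_t^\top w^*+z_t$. The noises $z_t$ are independent of each other and of the ordered inputs, with mean zero and variance $\sigma^2$. Forgetting is measured by
$$G(w)=\|w-w^*\|_H^2 .$$
For a split stream, this is twice the task-averaged excess risk of Ding et al. (2024). Let $u=H^{-1/2}x$ for $x\sim\mathcal D$, and fix $\kappa\ge1$.

**Assumption 2.2 (Quadratic forms).** For every symmetric $A$ with $\|A\|\le1/\kappa$,
$$\log\mathbb E\exp(u^\top Au)\le\operatorname{tr}A+\kappa\|A\|_F^2 .$$

**Assumption 2.3 (Marginal densities).** For every $k$ and every $V\in\mathbb R^{d\times k}$ with orthonormal columns, $V^\top u$ has a density bounded by $\kappa^k$.

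**Remark 1.** Centered Gaussians satisfy both assumptions with $\kappa=4$. Assumption 2.2 is the Hanson–Wright property, which holds when $u$ has independent centered sub-Gaussian coordinates (Rudelson & Vershynin, 2013). Assumption 2.3 holds for independent coordinates with bounded densities (Rudelson & Vershynin, 2015). Nothing further is assumed about individual tasks.

**The SGD error operator.** SGD updates $w_t=w_{t-1}-\eta(x_t^\top w_{t-1}-y_t)x_t$. With $\Delta_t=w_t-w^*$,
$$\Delta_n=P\Delta_0+\xi,\qquad P=(I-\eta x_nx_n^\top)\cdots(I-\eta x_1x_1^\top),$$
where $\xi$ collects the label noise.

**Definition 2.4 (Forgetting spectrum).** For $j\le d$, let $\varphi_j=\mathrm{sv}_j(H^{1/2}P)^2$.

To interpret these numbers, let $\mathcal F_k$ be the image under $P$ of the top $k$ right singular directions of $H^{1/2}P$. This subspace depends only on the inputs. If $\eta\|x_t\|^2\le1$ for all $t$, Lemma A.3 gives, for every $w^*$,
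$$\mathbb E_z\min_{f\in\mathcal F_k}G(w_n+f)\le\varphi_{k+1}\|\Delta_0\|^2+\eta\sigma^2\operatorname{tr}H. \tag{1}$$
Thus $\varphi_{k+1}$ measures the bias left after $k$ directions are corrected.

## 3 Main Results

Fix $\delta\in(0,1/2]$ and define
$$\tau=\eta n,\qquad \ell=\log\frac{4n}\delta,\qquad R^2=2\operatorname{tr}H+\kappa\lambda_1\ell,\qquad D=\sum_j\frac{\tau\lambda_j}{1+\tau\lambda_j}.$$
The effective dimension $D$ is within a factor two of $k^*+\tau\sum_{j>k^*}\lambda_j$, where $k^*$ counts the eigenvalues that are at least $1/\tau$. **All upper bounds assume $\eta\le1/(2R^2)$ and $\tau\lambda_1\ge1$.**

The first theorem has no dependence on $d$ or on the condition number.

**Theorem 3.1 (Upper Bound, Overparameterized Regime).** *Suppose Assumption 2.2 holds, and let*
$$L=\log(2K)\log(2\tau\lambda_1).$$
*For either kind of stream, with probability at least $1-\delta$, every $k\le d$ satisfies*
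$$\prod_{j\le k}\varphi_j\le e^{CL}\prod_{j\le k}C\Big(\frac1\tau+\frac{\lambda_jD}{n}\Big). \tag{2}$$
*On the same event,*
$$\varphi_k\le C\Big(\frac1\tau+\frac{\lambda_1D}n\Big)e^{CL/k}\qquad\text{and}\qquad\sum_{j\ge L}\varphi_j\le\frac{CD}\tau. \tag{3}$$

We always have $L=O(\log^2n)$ and $D/n\le\eta\operatorname{tr}H$. By (1), the forgetting left outside a subspace of dimension at most $L$ is therefore at most
$$C\frac{\|\Delta_0\|^2}{\eta n}+C\eta\big(\sigma^2+\lambda_1\|\Delta_0\|^2\big)\operatorname{tr}H .$$
This is the usual dimension-free guarantee for SGD on i.i.d. pooled data. It gives the rate $n^{-1/2}$ when $\eta\asymp n^{-1/2}$. A permutation rule may select a violating order whenever one exists, so (2) and (3) hold for all $n!$ orders at once. The same is true of the next theorem.

**Theorem 3.2 (Upper Bound, Underparameterized Regime).** *Suppose Assumptions 2.2 and 2.3 hold and $\eta\lambda_1d\,\ell^3\le c$. Let $\Lambda=\min\{K,\tau\lambda_1\ell^2\}$. For either kind of stream, with probability at least $1-\delta$, every $k\le d$ satisfies*
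$$\varphi_k/\lambda_1\le\mathrm{sv}_k(P)^2\le\exp\big(-c\,\tau\lambda_d\,\Lambda^{-2/k}\big).$$

For $H=I$, this gives $\varphi_3\le\exp(-c\tau^{1/3}\ell^{-4/3})$. Once $\tau$ exceeds a polylogarithmic threshold, no order can keep three directions from being learned.

The next theorem shows that both dependences on $k$ are correct.

**Theorem 3.3 (Lower Bound).** *Take $\eta=1/N$, so that $\tau=M$. Each bound below holds with probability tending to one as $N\to\infty$.*

*(a) For all large $M$ and every integer $k\ge\log M$, there are a covariance $H$ with $\lambda_1=1$ and a split of $\mathcal N(0,H)$ into $M$ tasks such that*
$$\varphi_k\ge\frac c\tau\exp\Big(\frac{c\log^2\tau}k\Big).$$

*(b) For every $k\ge1$ there is a constant $C_k$ such that, for all $d>k$ and $M\ge C_k$, some split of $\mathcal N(0,I_d)$ into $M$ tasks has*
$$\varphi_k\ge\exp\big(-C_k\tau^{1-2/k}\big).$$

In these settings, Theorems 3.1 and 3.2 give the same expressions with different constants.

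We now turn to repair. Fix $1\le k<d$ and let $p=2k+1$. Draw a standard Gaussian matrix $Y_0\in\mathbb R^{d\times p}$. Alongside $w_t$, run SGD from each column of $Y_0$ on the same inputs with all labels set to zero. These *probes* end at $Y=PY_0$. The learner outputs a point $\hat w\in w_n+\operatorname{range}(Y)$, chosen by one of two rules. Its random choices are independent of the stream.

- **Sketch rule.** Draw a standard Gaussian $\Xi\in\mathbb R^{(2p+1)\times d}$. Accumulate $\Xi\sum_tx_tx_t^\top$ and $\Xi\sum_ty_tx_t$. Choose $\hat w$ to minimize $\|\Xi\sum_t(x_t^\top w-y_t)x_t\|$.
- **Buffer rule.** Draw $q=\lceil C(p+\ell)\rceil$ independent uniform times $t_i\in\{1,\dots,n\}$. At time $t_i$, draw one extra unlabeled input $x_i'$ from the current task and store it with the prediction $\hat y_i=x_i'^\top w_{t_i-1}$. Choose $\hat w$ to minimize $\sum_i(x_i'^\top w-\hat y_i)^2$.

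The two learners store $O(k)$ and $O(k+\ell)$ vectors, respectively. Neither is given the matrix $H$.

**Theorem 3.4 (Repair).** *Each statement holds for an event $\mathcal E$ of probability at least $1-2\delta$.*

*(a) Assume the conditions of Theorem 3.2 and $\tau\lambda_d\ge1$, and let $\chi=\lambda_1/\lambda_d$. On either kind of stream, the sketch rule satisfies*
$$\mathbb E[G(\hat w)\mathbf 1_{\mathcal E}]\le C\chi^2\lambda_1d\,\Big(e^{-c\tau\lambda_d\Lambda^{-2/(k+1)}}\|\Delta_0\|^2+\eta\sigma^2\Big).$$

*(b) Assume the conditions of Theorem 3.1, $k\ge L$ and $q\le n$. On a split stream, the buffer rule satisfies*
$$\mathbb E[G(\hat w)\mathbf 1_{\mathcal E}]\le C\Big(1+\frac Dk\Big)\frac{\|\Delta_0\|^2}\tau+C\eta\sigma^2\operatorname{tr}H .$$
*If $\Delta_0$ is drawn independently with $\mathbb E\Delta_0\Delta_0^\top\preceq\rho^2I$, the first term can be replaced by $C\rho^2D/\tau$.*

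## 4 Discussion

### 4.1 Intuition from Simplified Cases

This subsection is informal and is not used in the proofs.

To see why the number two appears, let the inputs be unit vectors in $\mathbb R^{k+1}$ and take $\eta=1$. Each step projects onto a hyperplane. Passing from one hyperplane to the next multiplies $k$-dimensional volume by the cosine of the angle between consecutive inputs. A short tour of $n$ evenly spread points on the sphere $S^k$ has angles of order $n^{-1/k}$. The total factor is then about $\exp(-n^{1-2/k})$, which tends to zero exactly when $k\ge3$.

The count $L$ has a different origin. A task of mass $1/K$ can alter the whitened covariance substantially in only about $\log K$ directions. The last iterate is sensitive to about $\log(\tau\lambda_1)$ time scales, and this budget can be spent once on each.

### 4.2 Comparison with Earlier Bounds

When the task covariances $H_m$ commute and $\eta H_m\preceq I$, the mean operator $\prod_m(I-\eta H_m)^N$ does not depend on the order and is dominated by $e^{-\tau H}$. The exceptional directions in Theorem 3.3 are thus invisible to an analysis in a common eigenbasis.

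The per-task fourth-moment conditions of Ding et al. (2024) cannot replace our assumption on the pooled law. Take the $2\times2$ covariances $H_m$ from Theorem 3.3(b) with $k=1$, and use the tasks $\mathcal N(0,H_m\otimes I_{d/2})$. Every task is Gaussian and the pooled covariance is $I$. Nevertheless $\varphi_{d/2}\ge e^{-C/\tau}$ in the limit $N\to\infty$.

### 4.3 The Cost of an Arbitrary Task Order

In Theorem 3.4(a), take $k=2$ and $\tau\lambda_d=C\chi^2\ell^7$. This choice is admissible once $n\ge C'\chi^3d\,\ell^{10}$. With five probes and an eleven-row sketch, the bound becomes
$$C\chi^5\ell^7\,\frac{\sigma^2d}n+\frac{\lambda_1\|\Delta_0\|^2}{n^{10}}.$$
For bounded $\chi$, this is the offline least-squares rate up to logarithms, obtained with $O(d)$ stored numbers in any order. Plain SGD can retain almost all of its initial error even on isotropic data, by Theorem 3.3(b).

For the overparameterized regime, let $\lambda_j\asymp j^{-a}$ with $a>1$ and $d\ge n$, and let $\mathbb E\Delta_0\Delta_0^\top=\rho^2I$. By Jensen's inequality, SGD on i.i.d. pooled data has risk at least
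$$\rho^2\sum_j\lambda_j(1-\eta\lambda_j)^{2n}+\eta^2\sigma^2\lambda_1^2\sum_{t=0}^{n-1}(1-\eta\lambda_1)^{2t}\gtrsim\frac{\rho^2D}\tau+\eta\sigma^2\operatorname{tr}H.$$
Theorem 3.4(b) therefore matches joint SGD at the same step size, up to a constant, for every split, using $O(\log^2n+\ell)$ vectors. In the different one-hot model of Li et al. (2025), the guarantee for this spectrum uses about $n^{1/a}$ vectors.

## 5 Conclusion

When the pooled inputs are Gaussian-like, a bad order can spoil only a few directions: two in the underparameterized regime and polylogarithmically many in general. The results concern linear models with a shared target and a constant step size. For a fixed worst-case target, the learner in Theorem 3.4(b) pays a factor $1+D/k$ in its bias. We do not know whether a learner with comparable memory can avoid this factor.

## References

- Buzzega, Boschini, Porrello, Abati, Calderara. Dark experience for general continual learning. NeurIPS, 2020.
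- Constantin, Foias. Global Lyapunov exponents, Kaplan–Yorke formulas and the dimension of the attractors for 2D Navier–Stokes equations. CPAM, 1985.
- Dagan, Kur, Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- Ding, Ji, Wang, Xu. Understanding forgetting in continual learning with linear regression. ICML, 2024.
- Evron, Moroshko, Ward, Srebro, Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- Evron et al. From continual learning to SGD and back. arXiv:2504.04579, 2025.
- Haghtalab, Roughgarden, Shetty. Smoothed analysis with adaptive adversaries. FOCS, 2021.
- Halko, Martinsson, Tropp. Finding structure with randomness. SIAM Review, 2011.
- Hidekel, Raviv. Catastrophic forgetting is low-rank. arXiv:2606.18024, 2026.
- Li, Wu, Braverman. Memory-statistics tradeoff in continual learning with structural regularization. arXiv:2504.04039, 2025.
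- Milne. Peano curves and smoothness of functions. Adv. Math., 1980.
- Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. PTRF, 2016.
- Oswald, Zhou. Random reordering in SOR-type methods. Numer. Math., 2017.
- Platzman, Bartholdi. Spacefilling curves and the planar travelling salesman problem. JACM, 1989.
- Rudelson, Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. ECP, 2013.
- Rudelson, Vershynin. Small ball probabilities for linear images of high-dimensional distributions. IMRN, 2015.
- Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.
- Schliserman, Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.
- Trivedi, Melwani. The stable recovery manifold. arXiv:2606.13637, 2026.

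## A Support Lemmas

**Lemma A.1 (Change of measure).** *For fixed distinct positions $t_1,\dots,t_b$ and measurable $f\ge0$,*
$$\mathbb Ef(x_{t_1},\dots,x_{t_b})\le K^b\,\mathbb E_{\mathcal D^{\otimes b}}f .$$
*If $f$ is symmetric, $K$ can be replaced by $en/b$. For functions of one input, $\sum_t\mathbb Ef(x_t)=n\,\mathbb E_{\mathcal D}f$.*

*Proof.* For a permuted stream, sum $f$ over all ordered tuples of distinct original inputs, of which there are at most $n^b$. If $f$ is symmetric, sum over the $\binom nb\le(en/b)^b$ subsets instead.

For a split stream, the first claim follows from $\mathcal D_m\le M\mathcal D$. Next write $\mathcal D=\frac1n\sum_t\operatorname{Law}(x_t)$ and expand $\mathcal D^{\otimes b}$. For symmetric $f$, keeping only the permutations of $(t_1,\dots,t_b)$ gives $\mathbb E_{\mathcal D^{\otimes b}}f\ge b!\,n^{-b}\,\mathbb Ef$, and $b!\ge(b/e)^b$. The last identity is immediate in both models. ∎

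**Lemma A.2 (Concentration).** *Suppose Assumption 2.2 holds.*

*(i) For $A\succeq0$, $\Pr(u^\top Au>2\operatorname{tr}A+\kappa\|A\|\ell)\le e^{-\ell}$. In particular, $\max_t\|x_t\|\le R$ with probability at least $1-\delta/4$.*

*(ii) Let $u_1,\dots,u_q$ be independent, with laws that average to the law of $u$. Fix an $r$-dimensional subspace and suppose $q\ge C(r+\ell)$. With probability at least $1-e^{-\ell}$, every unit vector $v$ in the subspace satisfies $\frac12\le\frac1q\sum_i(v^\top u_i)^2\le\frac32$.*

*Proof.* (i) The matrix $A'=A/(\kappa\|A\|)$ satisfies $\log\mathbb Ee^{u^\top A'u}\le2\operatorname{tr}A'$. Apply Markov's inequality. For the second claim, take $A=H$ and use the last identity of Lemma A.1.

(ii) For a unit $v$ and $|s|\le1/\kappa$, independence and the AM–GM inequality give
$$\mathbb E\exp\Big(s\sum_i\big((v^\top u_i)^2-1\big)\Big)\le e^{q\kappa s^2}.$$
Taking $s=\pm1/(8\kappa)$, the average deviates from $1$ by more than $1/4$ with probability at most $2e^{-q/(64\kappa)}$. Take a union bound over a $1/4$-net of size $9^r$. Passing from the net to the sphere at most doubles the deviation. ∎

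**Lemma A.3 (Variance).** *If $\eta\|x_t\|^2\le1$ for all $t$, then, given the inputs, $\xi$ has mean zero and covariance at most $\eta\sigma^2I$.*

*Proof.* Let $T_t=I-\eta x_tx_t^\top$, so that $T_t^2\preceq I-\eta x_tx_t^\top$. The covariances satisfy $C_0=0$ and $C_t=T_tC_{t-1}T_t+\eta^2\sigma^2x_tx_t^\top$. Induction gives the bound. ∎

**Lemma A.4 (Shifted determinant).** *If $\Omega$ is a standard Gaussian $k\times k$ matrix and $r>0$, then $\mathbb E\log|\det(rI+\Omega)|\ge k\log r-2k$.*

*Proof.* Let $g\sim\mathcal N(0,1)$ and $s\ne0$. On $[-\frac12,\frac12]$, the density of $1+sg$ is at most $2/\sqrt{2\pi e}<\frac12$. Hence
$$\mathbb E\log|1+sg|\ge-\log2+\tfrac12\int_{-1/2}^{1/2}\log|2y|\,dy>-2 .$$
Add the columns of $\Omega$ to $rI$ one at a time. Given the earlier columns, each addition changes the determinant by a centered Gaussian, so it lowers the expected logarithm by at most $2$. ∎

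## B Overparameterized Regime

### B.1 Upper Bound

Set $\theta=1/(140\kappa)$. The following estimate requires no bound on $\|A\|$ and loses nothing in $k$ or $d$.

**Lemma B.1.** *Let $A,B\in\mathbb R^{d\times k}$ satisfy $\|B\|\le1$ and $0\preceq A^\top B\preceq I$. Define*
$$F(u)=\operatorname{tr}(A^\top B)-\|A^\top u\|^2-2\langle A^\top u,B^\top u\rangle .$$
*Then $\mathbb Ee^{\theta F(u)}\le1$.*

*Proof.* Multiplying $A$ and $B$ on the right by the same orthogonal matrix changes neither $F$ nor the hypotheses. We may therefore assume that the columns $a_i$ of $A$ are orthogonal. Let $b_i$ be the columns of $B$.

Let $S=\{i:\|a_i\|\le4\}$. Put $\tilde a_i=a_i$ for $i\in S$ and $\tilde a_i=4a_i/\|a_i\|$ otherwise, and let $m=\sum_i\|\tilde a_i\|^2$. Applying $-\alpha^2-2\alpha\beta\le-\alpha^2/2+2\beta^2$ to the indices outside $S$ gives $F(u)\le\operatorname{tr}(A^\top B)+u^\top Eu$, where
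$$E=-\sum_{i\in S}(a_ia_i^\top+a_ib_i^\top+b_ia_i^\top)+\sum_{i\notin S}\big(2b_ib_i^\top-\tfrac12\tilde a_i\tilde a_i^\top\big).$$
Since $0\le a_i^\top b_i\le1$ and $\|b_i\|\le1$,
$$\operatorname{tr}(A^\top B)+\operatorname{tr}E\le-\sum_{i\in S}\|a_i\|^2-5|S^c|\le-\tfrac5{16}m .$$
Bounding the $\tilde a\tilde a^\top$ terms, the cross terms and the $bb^\top$ terms separately,
$$\|E\|\le16+8+2=26,\qquad\|E\|_F\le4\sqrt m+2\sqrt m+2\sqrt{|S^c|}\le6.5\sqrt m .$$
Assumption 2.2 applies to $\theta E$ and gives $\log\mathbb Ee^{\theta F}\le\theta m\,(-\frac5{16}+43\kappa\theta)\le0$. ∎

**Proof of Theorem 3.1.** Define
$$J=(H+I/\tau)^{-1},\qquad D'=2D+\kappa\ell,\qquad s_j=\frac1{\lambda_1}+\frac{\eta D'}\theta+\eta j,$$
and let $Q_j=J+s_jI$ and $\omega_j=\eta/s_{j-1}$. Note that $\operatorname{tr}(HJ)=D$. By Lemmas A.1 and A.2(i), with probability at least $1-\delta/2$,
$$\eta\|x_t\|^2\le\tfrac12\quad\text{and}\quad x_t^\top Jx_t\le D'\qquad\text{for all }t. \tag{4}$$

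*Step 1: a volume that runs backward through the stream.* Fix $k$ and a full-rank $\Omega\in\mathbb R^{d\times k}$. Write $\bar x_j=x_{n+1-j}$ and set
$$Z_0=H^{1/2}\Omega,\qquad Z_j=(I-\eta\bar x_j\bar x_j^\top)Z_{j-1},\qquad\Phi_j=\log\det(Z_j^\top Q_jZ_j).$$
Then $Z_n=P^\top H^{1/2}\Omega$. Under (4), every $Z_j$ has full rank.

At step $j$, abbreviate $x=\bar x_j$, $s=s_{j-1}$ and $Q=Q_{j-1}$, and let
$$W=Z_{j-1}(Z_{j-1}^\top QZ_{j-1})^{-1/2},\qquad A=sH^{1/2}W,\qquad B=H^{1/2}JW .$$
We have $W^\top JW+sW^\top W=I$ and $HJ=I-J/\tau$. It follows that
$$B^\top B\preceq W^\top JW\preceq I,\qquad0\preceq A^\top B=sW^\top HJW\preceq I,\qquad s\|W\|_F^2\le\operatorname{tr}(A^\top B)+\frac{sk}\tau .$$
Let $F_j$ be the function of Lemma B.1 for these matrices, evaluated at $H^{-1/2}x$. If $Z_{j-1}$ is rank deficient, set $F_j=0$.

Under (4), we have $\eta x^\top Qx\le\eta D'+s/2\le s$. Also $W'=(I-\eta xx^\top)W$ satisfies $\|W'\|_F\le\|W\|_F$. Using $\log\det X\le\operatorname{tr}X-k$ and $Q_j=Q+\eta I$,
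$$\begin{aligned}\Phi_j-\Phi_{j-1}&=\log\det(W'^\top Q_jW')\\&\le-2\eta\,x^\top QWW^\top x+\eta^2(x^\top Qx)\|W^\top x\|^2+\eta\|W\|_F^2\\&\le-\eta s\|W^\top x\|^2-2\eta\,x^\top JWW^\top x+\eta\|W\|_F^2\\&\le\omega_jF_j+k/n .\end{aligned}\tag{5}$$

*Step 2: paying for the order.* The sum $S_m=\sum_{j\le m}F_j$ depends only on $\Omega$ and the last $m$ inputs. The matrices $A,B$ at step $j$ do not depend on $\bar x_j,\bar x_{j+1},\dots$. If the inputs were i.i.d., Lemma B.1 and successive conditioning would give $\mathbb Ee^{\theta S_m}\le1$. For the actual stream, Lemma A.1 therefore gives $\mathbb Ee^{\theta S_m}\le K^m$. Hence
$$\Psi_k(\Omega)=\sum_{m=1}^n(2K)^{-m}e^{\theta S_m}$$
has expectation at most one.

Now let $\Omega$ be standard Gaussian, and apply Markov's inequality to $\sum_k2^{-k}\mathbb E_\Omega\Psi_k$. With probability at least $1-\delta/2$ over the inputs,
$$\mathbb E_\Omega\Psi_k\le2^{k+1}/\delta\qquad\text{for all }k. \tag{6}$$
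From here on, fix inputs satisfying (4) and (6).

By definition, $\theta S_m\le m\log(2K)+\log\Psi_k$ for every $m\ge1$. The weights $\omega_j$ decrease, and
$$\omega_1\le\theta/D',\qquad\sum_{j\le n}\omega_j\le1+\log(2\tau\lambda_1).$$
With the convention $\omega_{n+1}=0$, summation by parts gives $\sum_j\omega_jF_j=\sum_m(\omega_m-\omega_{m+1})S_m$. Summing (5) thus yields
$$\Phi_n-\Phi_0\le CL+k+\frac{\omega_1}\theta\log\Psi_k(\Omega). \tag{7}$$

*Step 3: shifting toward the worst directions.* Let the columns of $V$ be the top $k$ left singular vectors of $H^{1/2}P$. Let $\mathbb E'$ denote expectation when $\Omega$ is Gaussian with mean $\sqrt{D'}\,V$ and identity covariance. This law has relative entropy $kD'/2$ with respect to the standard Gaussian. The Donsker–Varadhan inequality and (6) give
$$\mathbb E'\log\Psi_k\le kD'/2+\log\mathbb E_\Omega\Psi_k\le2kD' .$$
By (7),
$$\mathbb E'\Phi_n\le\mathbb E'\Phi_0+CL+3k. \tag{8}$$

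For the left side, use $Q_n\succeq\tau I$ and $Z_n^\top Z_n\succeq\Omega^\top V\operatorname{diag}(\varphi_1,\dots,\varphi_k)V^\top\Omega$. Lemma A.4, applied to $V^\top\Omega$, gives
$$\mathbb E'\Phi_n\ge\sum_{j\le k}\log(\tau\varphi_jD')-4k .$$
For the right side, concavity of $\log\det$ and eigenvalue interlacing give
$$\begin{aligned}\mathbb E'\Phi_0&\le\log\det\big(D'V^\top Q_0HV+\operatorname{tr}(Q_0H)I\big)\\&\le\sum_{j\le k}\log\big(D'(1+s_0\lambda_j)+D+s_0\operatorname{tr}H\big).\end{aligned}$$
The standing conditions imply $\operatorname{tr}H\le2\lambda_1D$, $\eta\operatorname{tr}H\le1$ and $\eta\kappa\lambda_1\ell\le1$. The argument of the $j$-th logarithm is therefore at most $CD'(1+\eta\lambda_jD)$. Substituting both estimates into (8) proves (2).

*Step 4: consequences.* Put $\beta_j=1/\tau+\lambda_jD/n$. Since the $\varphi_j$ are nonincreasing, (2) gives
$$\varphi_k\le Ce^{CL/k}(\beta_1\cdots\beta_k)^{1/k}, \tag{9}$$
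which implies the first part of (3). Carleman's inequality states that $\sum_{k\le r}(\beta_1\cdots\beta_k)^{1/k}\le e\sum_{k\le r}\beta_k$. Hence
$$\sum_{L\le k\le2D}\varphi_k\le C\Big(\frac{2D}\tau+\frac{D\operatorname{tr}H}n\Big)\le\frac{CD}\tau .$$
For $k>2D$ we have $\lambda_k<1/\tau$, and $\varphi_k\le\lambda_k$ because $\|P\|\le1$. These terms sum to at most $2D/\tau$. ∎

### B.2 Lower Bound

Both lower bounds use the following limit. Fix tasks with finite fourth moments and second moments $H_m$, and take $\eta=1/N$. The product $P_m$ over task $m$ satisfies $\mathbb EP_m\to e^{-H_m}$, and
$$\mathbb E[P_m\otimes P_m]=\Big(I-\frac{H_m\otimes I+I\otimes H_m}N+O(N^{-2})\Big)^N\to e^{-H_m}\otimes e^{-H_m}.$$
So each $P_m$ converges in $L^2$, and $P$ converges in probability to $P_\infty=e^{-H_M}\cdots e^{-H_1}$. After adjusting constants, it suffices to bound the singular values for $P_\infty$.

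**Proof of Theorem 3.3(a).** *The spectrum.* Let $h=\lfloor\frac14\log_2M\rfloor$. Set $\mu_0=1/M$ and, for $1\le j\le h$, set $\mu_j=2^{j-h}$ and $T_j=1/\mu_j$. Then $T=\sum_{j\ge1}T_j\le M^{1/4}$. Take $H=\Sigma\otimes I_k$ with $\Sigma=\operatorname{diag}(\mu_0,\dots,\mu_h)$. The whitened input consists of independent standard Gaussian blocks $u_0,\dots,u_h\in\mathbb R^k$.

*The tasks.* Let $g,g'$ be independent standard Gaussians in $\mathbb R^k$, and let $\zeta$ be the cosine of their angle. It has the law of $g_1/\|g\|$. Put $\epsilon_0=\frac14\sqrt{\log M/k}$. If $g_1\ge2\epsilon_0\sqrt k$ and $\sum_{i>1}g_i^2\le2k$, then $g_1/\|g\|\ge\epsilon_0$. Thus, for large $M$,
$$\Pr(\zeta\ge\epsilon_0)\ge\tfrac12\Pr\big(g_1\ge\tfrac12\sqrt{\log M}\big)\ge M^{-1/2}.$$
Define
$$\epsilon=\frac{(\mathbb E\|g\|)^2}k\,\mathbb E[\zeta\mid\zeta\ge\epsilon_0]\in[\epsilon_0/2,\,1].$$

Let $a_0=1$ and $a_j=\frac\epsilon5\|a_{<j}\|$, where $a_{<j}=(a_0,\dots,a_{j-1},0,\dots,0)\in\mathbb R^{h+1}$. Put
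$$v_j=a_{<j}/\|a_{<j}\|,\qquad E_j=\epsilon(e_jv_j^\top+v_je_j^\top).$$
Let $\nu_j^\pm$ be $\mathcal D$ conditioned on
$$\pm\cos\angle\Big(u_j,\sum_i(v_j)_iu_i\Big)\ge\epsilon_0 .$$
This event is invariant under a common orthogonal transformation of the blocks. It is independent of the lengths of the two vectors and of the components orthogonal to $e_j$ and $v_j$. Hence $\nu_j^\pm$ has whitened second moment $(I\pm E_j)\otimes I_k$.

Since $\nu_j^\pm\le M^{1/2}\mathcal D$ and $2TM^{1/2}\le M$, the remainder
$$\nu_0=\frac{M\mathcal D-\sum_jT_j(\nu_j^++\nu_j^-)}{M-2T}$$
is a probability distribution. Its second moment is $H$. Arrange the $M$ tasks in three phases:

1. $T_j$ copies of $\nu_j^+$ for each $j$;
2. $M-2T$ copies of $\nu_0$;
3. $T_1$ copies of $\nu_1^-$, then $T_2$ copies of $\nu_2^-$, and so on.

Their average is $\mathcal D=\mathcal N(0,H)$.

*The dynamics.* The operator $P_\infty$ is the tensor product of $I_k$ with the time-$M$ map of the contractive flow $\dot w=-\Sigma^{1/2}(I+E(t))\Sigma^{1/2}w$. Here $E(t)$ equals $E_j$, $0$ or $-E_j$ according to the current task. Start the flow at $e_0$.

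In phase 1, coordinate $0$ changes at rate at most $2M^{-1/2}$, so it stays above $1/2$. After phase 2, it is at least $1/(2e)$, and the other coordinates have total norm at most $\exp(-M^{3/4}/2)$. By linearity and contraction, discarding them changes the final vector $r=\Sigma^{1/2}w$ by at most this amount. We may therefore start phase 3 from $r=\beta e_0$ with $\beta\ge M^{-1/2}/(2e)$.

During stage $j$ of phase 3, $\dot r=-\Sigma r+\Sigma E_jr$. The entries of $E_j$ are nonnegative, so $r$ stays nonnegative, and
$$\dot r_i\ge-\mu_ir_i\ \text{ for all }i,\qquad\dot r_j=\mu_j(\epsilon\,v_j^\top r-r_j).$$
We claim that $r_i\ge\beta a_i/2$ from the end of stage $i$ onward. For $i=0$, this holds throughout the phase because $e^{-\mu_0T}\ge1/2$.

Suppose the claim holds for all $i<j$. Then $v_j^\top r\ge\beta\|a_{<j}\|/2$ during stage $j$, which ends with $r_j\ge(1-e^{-1})\epsilon\beta\|a_{<j}\|/2$. The remaining time is less than $1/\mu_j$, so $r_j$ loses at most a further factor $e$. Since $e^{-1}(1-e^{-1})>1/5$, the claim follows.

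At the end,
$$\|r\|^2\ge\frac{\beta^2}4\Big(1+\frac{\epsilon^2}{25}\Big)^h\ge\frac cM\exp\Big(\frac{c\log^2M}k\Big).$$
The discarded part is negligible in comparison. The factor $I_k$ repeats the top singular value $k$ times. ∎

This example can be padded to $d>n$ by appending independent Gaussian coordinates. For each $N$, its top singular values change arbitrarily little as the added variances tend to zero.

## C Underparameterized Regime

### C.1 Upper Bound

**Proof of Theorem 3.2.** Let $b=\lfloor c_1/(\eta\lambda_1\ell^2)\rfloor$, where $c_1\le1$ is chosen in Step 3. If the constant in the hypothesis is at most $c_1/2$, then $d\ell\le b\le n$. Divide the stream into $\lfloor n/b\rfloor\ge n/(2b)$ blocks of length $b$ and a remainder.

Put $\Lambda'=\min\{K,en/b\}$, so that $1\le\Lambda'\le e^\ell$ and $\Lambda'\le(2e/c_1)\Lambda$. For a given block, let $X\in\mathbb R^{b\times d}$ have the inputs as rows, and let $U=XH^{-1/2}$. By Lemma A.1, an event that is symmetric in the rows is at most $(\Lambda')^b$ times as likely as it is for i.i.d. rows.

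*Step 1: the largest singular value.* For i.i.d. rows and a unit $v$, Assumption 2.2 gives $\mathbb Ee^{\|Uv\|^2/\kappa}\le e^{2b/\kappa}$. Using a $1/4$-net and changing measure,
$$\Pr(\|U\|^2>C_1b\ell)\le e^{b\ell}\,9^d\exp\big((2b-C_1b\ell/2)/\kappa\big)\le e^{-\ell},$$
for a constant $C_1\ge1$ depending only on $\kappa$.

*Step 2: the $k$ smallest singular values.* Let $\epsilon_k=c_2(\Lambda')^{-2/k}$ with $c_2\le1$. Fix $V\in\mathbb R^{d\times k}$ with orthonormal columns. Assumption 2.3 gives
$$\mathbb E\exp\big(-\|V^\top u\|^2/(2\epsilon_k)\big)\le(2\pi\kappa^2\epsilon_k)^{k/2}.$$
For i.i.d. rows, Markov's inequality then yields
$$\Pr(\|UV\|_F^2\le bk\epsilon_k)\le(2\pi e\kappa^2\epsilon_k)^{bk/2}.$$

Take a net of such matrices $V$ with operator-norm radius $\zeta=\sqrt{\epsilon_k/(4C_1\ell)}$. Since $d\le b/\ell$, $\Lambda'\le e^\ell$ and $\ell\ge2$, its size is at most $(3/\zeta)^{dk}\le(C_2c_2^{-1/4})^{bk}$, where $C_2$ depends only on $C_1$. For the actual stream, the probability that some net point has $\|UV\|_F^2\le bk\epsilon_k$ is at most
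$$(\Lambda')^b(C_2c_2^{-1/4})^{bk}(2\pi e\kappa^2\epsilon_k)^{bk/2}=\big(C_2\kappa\sqrt{2\pi e}\,c_2^{1/4}\big)^{bk}\le e^{-bk},$$
once $c_2$ is small. On the event of Step 1, moving to a net point changes $\|UV\|_F$ by at most $\frac12\sqrt{bk\epsilon_k}$.

Sum the failure probabilities over $k$ and over the blocks, and add that of $\max_t\|x_t\|\le R$. The total is at most $4ne^{-\ell}=\delta$. Outside these events, $\|UV\|_F^2\ge bk\epsilon_k/4$ for every block, every $k$ and every $V$. Each ordered eigenvalue of $X^\top X$ is at least $\lambda_d$ times the corresponding eigenvalue of $U^\top U$. So the $k$ smallest eigenvalues of $X^\top X$ sum to at least $\lambda_dbk\epsilon_k/4$.

*Step 3: contraction of volume.* Let $P_B$ be the SGD operator of the block. Starting from $v_0=v$, put $a_t=x_t^\top v_{t-1}$ and $v_t=v_{t-1}-\eta a_tx_t$. Then $Xv=(I+\eta T)a$, where $T$ is the strictly lower triangular part of $XX^\top$.

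Dyadic splitting writes $T$ as a sum of $\lceil\log_2b\rceil\le2\ell$ matrices. Each consists of submatrices of $XX^\top$ on disjoint rows and disjoint columns, so each has norm at most $\|X\|^2$. With $c_1=1/(2C_1)$,
$$\eta\|T\|\le2C_1\eta\lambda_1b\ell^2\le1 .$$
Consequently,
$$\|P_Bv\|^2\le\|v\|^2-\eta\|a\|^2\le\|v\|^2-\tfrac\eta4\|Xv\|^2 .$$
Thus $P_B^\top P_B\preceq I-\frac\eta4X^\top X$, and Step 2 gives
$$\prod_{j\le k}\mathrm{sv}_j(P_B)^2\le\exp(-\eta\lambda_dbk\epsilon_k/16).$$
The product of the top $k$ singular values is submultiplicative, and the steps in the remainder are contractions. Therefore $\mathrm{sv}_k(P)^2\le\exp(-\tau\lambda_d\epsilon_k/32)$. Finally, $\epsilon_k\ge c\Lambda^{-2/k}$. ∎

### C.2 Lower Bound

**Proof of Theorem 3.3(b).** Constants in this proof depend on $k$. There is a measure-preserving map $[0,1]\to[0,1]^k$ that is Hölder continuous with exponent $1/k$ (Milne, 1980; for $k=1$, take the identity). Compose it with a bi-Lipschitz map onto a closed hemisphere of $S^k$, and call the resulting curve $\nu$. The uniform law on the hemisphere is the image under $\nu$ of a density on $[0,1]$ that is bounded above and away from zero.

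Cut $[0,1]$ into $M$ consecutive intervals of equal mass under this density. Each has length $O(1/M)$. Task $m$ draws $t$ from the density conditioned on the $m$-th interval and outputs $x=(\pm r\nu(t),g)$. Here the sign is uniform, $r$ is the norm of a standard Gaussian in $\mathbb R^{k+1}$, and $g\sim\mathcal N(0,I_{d-k-1})$, all independently. The tasks average to $\mathcal N(0,I_d)$. Their second moments are block diagonal, so we work in the first $k+1$ coordinates.

Let $\epsilon=M^{-1/k}$, and let $\nu_m$ be the normalized mean of $\nu(t)$ in task $m$. Hölder continuity gives
$$\|\nu_{m+1}-\nu_m\|=O(\epsilon),\qquad H_m=(k+1)\nu_m\nu_m^\top+O(\epsilon^2).$$
Hence $e^{-H_m}=I-(1-e^{-k-1})\nu_m\nu_m^\top+O(\epsilon^2)$.

Take any nonzero $v_0\perp\nu_1$. Set $v_m=e^{-H_m}v_{m-1}$ and $\alpha_m=|\nu_m^\top v_{m-1}|/\|v_{m-1}\|$. For some constant $C_0$,
$$\|v_m\|\ge(1-\alpha_m^2-C_0\epsilon^2)\|v_{m-1}\|,\qquad|\nu_{m+1}^\top v_m|\le(\alpha_m/4+C_0\epsilon)\|v_{m-1}\| .$$
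If $\alpha_m\le4C_0\epsilon$ and $M$ is large, then $\|v_m\|\ge\frac12\|v_{m-1}\|$, and so $\alpha_{m+1}\le4C_0\epsilon$. Since $\alpha_1=0$, this bound holds for all $m$. It follows that $\|v_M\|\ge\exp(-CM\epsilon^2)\|v_0\|$ on a $k$-dimensional subspace, and $M\epsilon^2=\tau^{1-2/k}$. ∎

## D Repairing the Forgotten Directions

We use the inverse Wishart identity: a standard Gaussian matrix $\Omega\in\mathbb R^{r\times q}$ with $q\ge r+2$ satisfies $\mathbb E(\Omega\Omega^\top)^{-1}=I/(q-r-1)$.

**Lemma D.1 (Probes).** *Let $B\in\mathbb R^{d\times d}$ have top $k$ right singular vectors $V$, and let $B_2=B(I-VV^\top)$. Put $c^\circ=-(V^\top Y_0)^+V^\top\Delta_0$. Then*
$$\mathbb E_{Y_0}\|B(\Delta_0+Y_0c^\circ)\|^2=\|B_2\Delta_0\|^2+\tfrac1k\|B_2\|_F^2\|V^\top\Delta_0\|^2 .$$

*Proof.* Almost surely $V^\top(\Delta_0+Y_0c^\circ)=0$, so the vector in question is $B_2\Delta_0+B_2Y_0c^\circ$. The centered Gaussian matrix $B_2Y_0$ is independent of $V^\top Y_0$, and hence of $c^\circ$. The expectation is therefore $\|B_2\Delta_0\|^2+\|B_2\|_F^2\,\mathbb E\|c^\circ\|^2$. The Wishart identity gives $\mathbb E\|c^\circ\|^2=\|V^\top\Delta_0\|^2/k$. ∎

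Write $w^\circ=w_n+Yc^\circ$, so that $w^\circ-w^*=P(\Delta_0+Y_0c^\circ)+\xi$.

**Proof of Theorem 3.4(a).** Let $\hat H=\frac1n\sum_tx_tx_t^\top$. Let $\mathcal E$ be the event constructed in Appendix C.1, intersected with $\{\frac12H\preceq\hat H\preceq\frac32H\}$. The hypotheses give $n\ge d\ell^3/c$, and $\hat H$ does not depend on the order. Lemma A.2(ii) therefore gives $\Pr(\mathcal E)\ge1-2\delta$. Condition on inputs in $\mathcal E$.

Lemma D.1 with $B=P$ and Lemma A.3 give
$$\mathbb E\|w^\circ-w^*\|^2\le d\,\mathrm{sv}_{k+1}(P)^2\|\Delta_0\|^2+\eta\sigma^2d .$$
The offline least-squares solution $\bar w$ satisfies $\mathbb E\|\bar w-w^*\|^2=\frac{\sigma^2}n\operatorname{tr}\hat H^{-1}\le2\eta\sigma^2d$, because $\tau\lambda_d\ge1$.

The sketch rule minimizes $\|\Xi\hat H(w-\bar w)\|$ over $w_n+\operatorname{range}(Y)$. Let $U$ be an orthonormal basis of $\operatorname{range}(\hat HY)$, which has at most $p$ columns. Let $r$ be the optimal residual of the same problem without $\Xi$. Then $U^\top r=0$, so $\Xi U$ and $\Xi r$ are independent. By the Wishart identity,
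$$\mathbb E_\Xi\|\hat H(\hat w-\bar w)\|^2=\|r\|^2+\mathbb E_\Xi\|(\Xi U)^+\Xi r\|^2\le2\|r\|^2\le2\|\hat H(w^\circ-\bar w)\|^2 .$$
The condition number of $\hat H$ is at most $3\chi$, so $\mathbb E\|\hat w-\bar w\|^2\le18\chi^2\,\mathbb E\|w^\circ-\bar w\|^2$. The triangle inequality, Theorem 3.2 and $G(w)\le\lambda_1\|w-w^*\|^2$ complete the proof. ∎

**Proof of Theorem 3.4(b).** Let $\mathcal E_1$ be the event that (4) and (6) hold. Define $w^\circ$ using $B=H^{1/2}P$.

*The comparison point.* By (9), the AM–GM inequality and $\eta\operatorname{tr}H\le1$, we have $\varphi_{k+1}\le C(1+D/k)/\tau$. By (3), $\|B_2\|_F^2\le CD/\tau$. Lemmas D.1 and A.3 then show that $\mathbb E[G(w^\circ)\mathbf 1_{\mathcal E_1}]$ obeys the claimed bound. For random $\Delta_0$, the right side of Lemma D.1 has expectation at most $2\rho^2\|B_2\|_F^2$, which gives the second version.

*The stored predictions.* Replace each input of norm greater than $R$ by zero, and mark the resulting process with tildes. Put $a_t=\tilde x_t^\top\tilde\Delta_{t-1}$. For fixed $v$, expand the update and use $\eta\|\tilde x_t\|^2\le1$ to get
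$$\mathbb E\|\tilde\Delta_t-v\|^2\le\mathbb E\|\tilde\Delta_{t-1}-v\|^2+\eta\,\mathbb E\big[-a_t^2+2a_t\tilde x_t^\top v\big]+\eta^2\sigma^2\,\mathbb E\|x_t\|^2 .$$
Apply $-a^2+2ab\le-a^2/2+2b^2$ and sum over $t$:
$$\frac1n\sum_t\mathbb Ea_t^2\le\frac{2\|\Delta_0-v\|^2}\tau+4\|v\|_H^2+2\eta\sigma^2\operatorname{tr}H. \tag{10}$$
For fixed $\Delta_0$, take $v=0$. For random $\Delta_0$, condition on it and let $v$ be its projection onto the eigenspaces with $\lambda_j<1/\tau$. The first two terms then have expectation at most $8\rho^2D/\tau$. In both cases, (10) obeys the claimed bound.

*The selection step.* The pairs $(t_i,x_i')$ are i.i.d. and independent of the stream and the probes, with $x_i'\sim\mathcal D$. Let $\mathcal E$ be the event that $\mathcal E_1$ holds, all inputs $x_t$ and $x_i'$ have norm at most $R$, and
$$\|f\|_H^2\le\frac2q\sum_i(x_i'^\top f)^2\qquad\text{for all }f\in\operatorname{range}(Y).$$
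By Lemma A.2, $\Pr(\mathcal E)\ge1-2\delta$. Least squares is an orthogonal projection in $\mathbb R^q$, so on $\mathcal E$,
$$\|\hat w-w^\circ\|_H^2\le\frac2q\sum_i(x_i'^\top w^\circ-\hat y_i)^2\le\frac4q\sum_i\Big[\big(x_i'^\top(w^\circ-w^*)\big)^2+\big(\tilde x_i'^\top\tilde\Delta_{t_i-1}\big)^2\Big].$$
Given $t_i=t$, the pair $(\tilde x_i',\tilde\Delta_{t-1})$ has the same law as $(\tilde x_t,\tilde\Delta_{t-1})$. Taking expectations and using $G(\hat w)\le2G(w^\circ)+2\|\hat w-w^\circ\|_H^2$,
$$\mathbb E[G(\hat w)\mathbf 1_{\mathcal E}]\le10\,\mathbb E[G(w^\circ)\mathbf 1_{\mathcal E_1}]+\frac8n\sum_t\mathbb Ea_t^2 .$$
Both terms were bounded above. ∎
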